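# Sharp Limits of Weight-Balancing Subgradient Projection over Wireless Networks with Unequal Transmission Ranges

Claude

*Autonomous unpublished manuscript*

We study how many rounds the weight-balancing subgradient projection iteration needs to reach a fixed accuracy when $N$ agents broadcast over disks and form a strongly connected graph. We allow all nonnegative step-sizes and all weights that keep the mixing matrix nonnegative. With one power level, polynomially many rounds suffice. With $K$ levels, $2\le K\le N$, we prove that the worst case in the plane is $K^{\Theta(N)}$. On a line it is $K^{(2/3+o(1))N}$ as $K\to\infty$ with $K=o(N)$. We also consider agents placed uniformly at random in a square, with mean degree $\Delta$ between a large multiple of $\ln N$ and $\sqrt N$. If each range may be increased by a factor of at most $\sqrt{1+1/\Delta}$, then with high probability the worst assignment of ranges requires $\exp(N^{1/2+o(1)})$ rounds at logarithmic degree, and polynomially many once $\Delta\ge N^{1/3}$.

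## 1. Introduction

This paper concerns agents that minimize a sum of private convex costs over a common constraint set, as in estimation and learning over sensor networks. Subgradient methods with doubly stochastic mixing solve this problem [1, 2]. On directed graphs such mixing is harder to arrange, and push-sum is one remedy [3]. Weight-balancing is another: each agent scales its broadcast so that its incoming and outgoing weights agree. Makhdoumi and Ozdaglar [4] combined this technique with subgradient steps. Zhu et al. [5] added projections, noise, and time-varying graphs, and reported errors $O(\ln\Gamma/\sqrt\Gamma)$ for convex costs and $O(\ln\Gamma/\Gamma)$ for strongly convex costs after $\Gamma$ rounds.

These orders are nearly optimal in $\Gamma$. However, the bounds in [5] contain an unspecified network factor $C/(1-\lambda)$. Both [4] and [5] motivate directed graphs by radios that broadcast at different power levels. Such graphs are geometrically constrained, and they become undirected when the powers agree. One might therefore hope for a polynomial network factor when the levels are few, when they are nearly equal, or when the agents are placed at random.

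The closest earlier results concern the principal ratio of a directed graph, which is the ratio of the largest to the smallest stationary probability of its random walk. Chung [6] bounded it by the maximum out-degree raised to the diameter. Aksoy, Chung, and Peng [7] proved that its maximum over all strongly connected graphs is $(2/3+o(1))(N-1)!$. Liang et al. [8] expressed optimization bounds through this ratio and a spectral gap, and constructed mixing matrices for which the ratio is exponential. A recent analysis of wireless gradient-push uses a bound exponential in the diameter [9]. In contrast, undirected random geometric models mix in polynomial time [10], including models with heterogeneous node weights [11]. We know of no sharp bounds for the directed graphs produced by unequal ranges.

Our goal is to determine the network factor for these graphs. The contributions are as follows.

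- (i) We show that, up to polynomial factors, the number of rounds needed by the best nonnegative weight rule equals the ratio of the largest to the smallest balancing weight.
- (ii) For $K\ge2$ power levels, we prove that the worst ratio is $K^{\Theta(N)}$. The general bounds [6, 7] give only $N^{O(N)}$. On a line we find the sharp exponent $2/3$ for large $K=o(N)$.
- (iii) For random placements and nearly equal ranges, we determine the logarithm of the worst ratio up to logarithmic terms and factors. At logarithmic degree, at most one extra listener per agent can raise the ratio from $1$ to $\exp(N^{1/2-o(1)})$.

Part (i) uses standard arguments, and parts (ii) and (iii) are the main results. The lower bounds on rounds concern the iteration of [5]. They do not cover methods that relay other data or let receivers discard messages.

*Organization.* Section 2 gives the model and Section 3 states the results. Section 4 contains the proofs, Section 5 evaluates two examples, and Section 6 concludes.

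*Notation.* The Euclidean norm is $\|\cdot\|$ and projection onto $\mathcal U$ is $\Pi_{\mathcal U}$. The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $A\lesssim B$ means $A\le cB$. Symbols introduced inside a proof are local to it.

## 2. Problem Setup, Algorithm Description, and Assumptions

At round $\tau$, the $N\ge2$ agents communicate over a loopless directed graph $\mathcal G(\tau)$ with edge set $\mathcal E(\tau)$ and out-degrees $d_i(\tau)$. Agent $j$ *reaches* $i$ if $(j,i)\in\mathcal E(\tau)$. We omit $\tau$ for a fixed graph. The agents minimize $g=\sum_i g_i$ over $\mathcal U$, and $g^*$ denotes the minimum.

*Definition 1* (balancing weights). Positive weights $w_i$ balance a strongly connected graph $\mathcal G$ if
$$d_iw_i=\sum_{j:(j,i)\in\mathcal E}w_j\qquad\text{for all }i. \tag{1}$$
They are unique under the normalization $\sum_i d_iw_i=1/2$, which we adopt. We write
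$$\kappa(\mathcal G)=\max_iw_i\big/\min_iw_i .$$

The stationary law of the simple random walk is $\pi_i=2d_iw_i$. Hence $\kappa$ is within a factor $N$ of the principal ratio, and our bounds apply to that quantity too. Undirected graphs have $\kappa=1$.

*Definition 2* (disk network). Agent $j$ has a position $x_j\in\mathbb R^2$ and a range $r_j>0$, and reaches $i\ne j$ if and only if $\|x_i-x_j\|\le r_j$. The network has *$K$ bands* if its ranges lie in a union of at most $K$ intervals of the form $[\rho,2\rho]$.

This includes networks with at most $K$ power levels, and networks whose ranges differ by a factor of at most $2^K$.

*Assumption 3.* Each graph $\mathcal G(\tau)$ is strongly connected.

*Assumption 4.* The set $\mathcal U$ is a closed convex subset of the unit ball of a Euclidean space, and all agents start at the same point of it. Each $g_i$ is convex, with subgradients of norm at most $1$ on $\mathcal U$. Agent $i$ observes $s_i(\tau)$, a subgradient at its iterate $u_i(\tau)$ plus noise of conditional mean zero and conditional second moment at most $1$.

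The iteration of [5] is
$$v_i(\tau)=\bigl(1-w_i(\tau)d_i(\tau)\bigr)u_i(\tau)+\sum_{j:(j,i)\in\mathcal E(\tau)}w_j(\tau)u_j(\tau),\qquad u_i(\tau+1)=\Pi_{\mathcal U}\bigl[v_i(\tau)-\alpha(\tau)s_i(\tau)\bigr]. \tag{2}$$
In [4, 5], the weights follow
$$w_i(\tau+1)=\frac12w_i(\tau)+\frac1{2d_i(\tau)}\sum_{j:(j,i)\in\mathcal E(\tau)}w_j(\tau). \tag{3}$$

More generally, we call any choice with $0\le w_i(\tau)d_i(\tau)\le1$ and $\alpha(\tau)\ge0$ *admissible*. It need not balance the graph, and it may depend on the graph, the costs, and all iterates.

For a fixed graph, let $T(\mathcal G)$ be the least $\Gamma$ with the following property. For every instance satisfying Assumption 4, some admissible choice gives each agent $i$ a convex combination $\hat u_i$ of $u_i(0),\dots,u_i(\Gamma)$ with $\mathbb E[g(\hat u_i)-g^*]\le1/20$.

## 3. Main Results

We first reduce the number of rounds to $\kappa$.

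**Theorem 5.** *Let Assumptions 3 and 4 hold.*

*(a) Every fixed graph $\mathcal G$ has an agent $a$ and a noiseless scalar instance with strongly convex quadratic costs such that, for every admissible choice and every $\Gamma\le\kappa(\mathcal G)/(4N)$, all convex combinations of $u_a(0),\dots,u_a(\Gamma)$ have error at least $1/16$.*

*(b) Suppose that $\kappa(\mathcal G(\tau))\le\kappa$ and that $w(\tau)$ are the balancing weights of $\mathcal G(\tau)$ for all $\tau$. With suitable step-sizes, each average $\hat u_i=\Gamma^{-1}\sum_{\tau<\Gamma}u_i(\tau)$ satisfies*
$$\mathbb E[g(\hat u_i)-g^*]\lesssim N^{7/2}\sqrt{\kappa/\Gamma}.$$
*If every $g_i$ is $\sigma$-strongly convex, $0<\sigma\le1$, the right side can be replaced by $N^{11/2}\kappa(1+\ln\Gamma)/(\sigma\Gamma)$. On a fixed graph both bounds also hold for the weights (3), started at $1/(2Nd_i)$ and run beforehand for $O(N^4\kappa\ln(N\kappa\Gamma))$ rounds.*

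Consequently $\kappa/(4N)\le T\lesssim N^7\kappa$, and
$$\ln T(\mathcal G)=\ln\kappa(\mathcal G)+O(\ln N). \tag{4}$$
Up to polynomial factors in $N$, the best network factor is thus $\sqrt\kappa$ in the convex rate and $\kappa$ in the strongly convex rate.

For changing graphs, part (b) assumes exact balancing weights. We do not claim that (3) supplies them. In particular, we do not use Lemma 9 of [5], which is taken from a fixed-graph result in [4].

**Theorem 6.** *Let $2\le K\le N$, and consider strongly connected disk networks with $N$ agents.*

*(a) Every network with $K$ bands has $\kappa\le(50K)^N$.*

*(b) For every $\varepsilon\in(0,1)$, some network on a line with ranges $1$ and $1+\varepsilon$ has $\kappa\ge3^{\lfloor N/3\rfloor}$.*

*(c) For $K\ge16$, the maximum over networks on a line with $K$ bands satisfies*
$$\max\ln\kappa=\tfrac23N\ln K+O(N\ln\ln K+K\ln K). \tag{5}$$
*The lower bound in (5) uses at most $K$ distinct ranges, all in $[1,2^K]$.*

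It follows that the worst value of $T$ is $K^{\Theta(N)}$ for large $N$, uniformly in $2\le K\le N$. For the lower bound, use (b) when $K$ is bounded, and (c) with $\lceil\sqrt K\rceil$ levels otherwise. Part (a) and Theorem 5(b) also cover agents that move and change power in every round.

We next remove the freedom to choose the positions.

**Theorem 7.** *Place $N$ agents independently and uniformly in $[0,1]^2$. Let $\Delta=\pi Nr^2$ satisfy $c_1\ln N\le\Delta\le\sqrt N$, where $c_1$ is a sufficiently large constant, and let $r'=r\sqrt{1+1/\Delta}$. With probability tending to $1$, both of the following hold.*

*(a) Every assignment of ranges in $[r,r']$ gives a strongly connected network with*
$$\ln\kappa\lesssim\bigl(1+\sqrt N/\Delta^{3/2}\bigr)\ln N.$$

*(b) Some assignment of ranges in $\{r,r'\}$, depending on the positions, gives*
$$\ln\kappa\ge c\sqrt N/\Delta^{3/2}-O(\ln N).$$
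*In it, each agent has at most one more out-neighbor than it has with range $r$.*

For $\Delta=N^{\theta+o(1)}$ in this range, with $0\le\theta<1/3$, the worst assignment therefore has
$$T=\exp\bigl(N^{(1-3\theta)/2+o(1)}\bigr).$$
For $N^{1/3}\le\Delta\le\sqrt N$, every assignment in $[r,r']$ has polynomial $T$.

## 4. Analysis of Convergence Results

Throughout, $a$ and $b$ are distinct agents of smallest and largest balancing weight, respectively. By (1), every edge $(j,i)$ has $w_j\le d_iw_i$, and every function $\phi$ on the agents satisfies
$$\sum_{(j,i)\in\mathcal E}w_j(\phi_i-\phi_j)=0. \tag{6}$$
Give edge $(j,i)$ the weight $w_j$. Taking $\phi$ to be an indicator gives the *cut equation*: equal total weights cross any cut in the two directions.

*Proof of Theorem 5.* (a) Let $\mathcal U=[0,1]$ and $u_i(0)=0$. Put $g_b(u)=(u-1)^2/2$ and $g_i(u)=u^2/(2(N-1))$ for $i\ne b$. Then $g(u)-g^*=(u-1/2)^2$.

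Let $h_i$ be the probability that the random walk from $i$ hits $a$ before $b$, and put $q_j=\sum_{i:(j,i)\in\mathcal E}(h_i-h_j)$. Then $q_j=0$ for $j\ne a,b$, and $-N\le q_a\le0$. By (6), $w_bq_b=-w_aq_a$, so $0\le q_b\le N/\kappa$.

For $i\ne b$, both $v_i(\tau)$ and $s_i(\tau)$ are nonnegative, so $u_i(\tau+1)\le v_i(\tau)$. Since $h_b=0$, the quantity $\Phi=\sum_ih_iu_i$ satisfies
$$\Phi(\tau+1)\le\Phi(\tau)+\sum_jw_j(\tau)u_j(\tau)q_j\le\Phi(\tau)+N/\kappa.$$
Thus $u_a(\tau)\le N\tau/\kappa\le1/4$ for $\tau\le\Gamma$, which proves (a).

(b) We combine the usual projected subgradient argument [2] with a nonreversible Poincaré estimate, as in [12]. Put $\gamma=1/(8N^4\kappa)$. We have $\min_iw_i\ge1/(2N^2\kappa)$. Cauchy–Schwarz along a path between the extreme values of a function $f$ gives
$$H(f):=\frac12\sum_{(j,i)\in\mathcal E}w_j(f_i-f_j)^2\ge2N\gamma(\max f-\min f)^2. \tag{7}$$
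The mixing matrix in (2) is $W=(I+P)/2$ with $P$ doubly stochastic. Hence $\|Wf\|^2\le f^\top Wf=\|f\|^2-H(f)$, and $W$ contracts vectors of mean zero by the factor $1-\gamma$.

Let $D(\tau)^2=N^{-1}\sum_{i<j}\|u_i(\tau)-u_j(\tau)\|^2$. Projection does not increase pairwise distances, so $\mathbb ED(\tau+1)\le(1-\gamma)\mathbb ED(\tau)+\sqrt{2N}\alpha(\tau)$. Therefore
$$\sum_{\tau<\Gamma}\mathbb ED(\tau)\le\frac{\sqrt{2N}}\gamma\sum_{\tau<\Gamma}\alpha(\tau).$$

Let $u^*$ be a minimizer and $R(\tau)=\mathbb E\sum_i\|u_i(\tau)-u^*\|^2$. Both $\|v_i-u_i\|$ and $\|u_i-u_k\|$ are at most $2D$. Expanding the square in (2) gives, for each agent $k$,
$$R(\tau+1)\le(1-\sigma\alpha)R(\tau)-2\alpha\,\mathbb E[g(u_k(\tau))-g^*]+8N\alpha\,\mathbb ED(\tau)+2N\alpha^2,$$
where $\alpha=\alpha(\tau)$, and $\sigma=0$ in the convex case. Divide by $2\alpha$ and sum. The $R$ terms contribute at most $2N/\alpha$ for the constant step $\alpha=\sqrt{\gamma/\Gamma}$, and at most $0$ for $\alpha(\tau)=1/(\sigma(\tau+1))$. The other terms contribute at most $7N^{3/2}\gamma^{-1}\sum_{\tau<\Gamma}\alpha(\tau)$. Convexity gives both bounds.

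Finally, consider (3) on a fixed graph. It preserves $\sum_id_iw_i(\tau)=1/2$, so the weights are admissible. The ratios $f_i=w_i(\tau)/w_i$ evolve by $(I+P')/2$, where $P'$ is stochastic with stationary law $\pi$. The same calculation in $L^2(\pi)$ shows that $\operatorname{Var}_\pi f$ decreases by at least $H(f)\ge2\gamma\operatorname{Var}_\pi f$ per round. Since $\min_i\pi_i\ge1/(N^2\kappa)$, we get $|w_i(\tau)-w_i|\le N^2\kappa(1-\gamma)^\tau$.

After the stated preliminary rounds, the resulting error in $v_i$ is at most $1/\Gamma$ times the current step-size. Regard it as a bias of norm at most $1/\Gamma$ in $s_i$. This changes the constants above and adds at most $2N/\Gamma$ to the error. $\square$

To prove Theorem 6, we use the following consequence of the arithmetic–geometric mean inequality. If at most $N$ positive numbers have sum at most $AN$, where $A\ge e$, then their product is at most $A^N$.

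**Lemma 8.** *In a disk network with $K$ bands, let $z_0,z_1,\dots$ be distinct agents such that $z_j$ does not reach $z_k$ whenever $k\ge j+2$. Then $\sum_kd_{z_k}\le50KN$.*

*Proof.* Fix a parity of $k$ and a band $[\rho,2\rho]$. The corresponding agents are more than $\rho$ apart, so disks of radius $\rho/2$ around them are disjoint. By comparing areas, at most $25$ of these agents lie within $2\rho$ of any point. Each agent is thus reached by at most $50K$ of the $z_k$. $\square$

The exponent $2/3$ has the following origin. A chain of agents that broadcast far backward must double its length scale every two agents. Returning to a small scale costs one further agent per halving. The next lemma makes this count exact by using spanning trees.

**Lemma 9.** *The upper bound in (5) holds.*

*Proof.* An *in-tree* rooted at $i$ assigns to every other agent a pointer to an out-neighbor, so that following pointers always leads to $i$. By the Markov chain tree theorem [13], $w_i$ is proportional to the number of in-trees rooted at $i$.

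*Step 1: changing the root.* Fix an in-tree $\mathcal T$ rooted at $b$. Give its edges length $0$ and all other edges length $1$. Choose a shortest simple path from $b$ to $a$, and let $z_0=b,z_1,\dots,z_{\ell-1}$ be the tails of its edges of length $1$.

Point each $z_k$ along the path and delete the pointer of $a$. This gives an in-tree rooted at $a$. We can recover $\mathcal T$ from the new tree, the set $\{z_k\}$, and the old pointers of $a,z_1,\dots,z_{\ell-1}$. Hence
$$\kappa\le N2^N\max_{\mathcal T}\prod_kd_{z_k}. \tag{8}$$

Let $S_k$ be the set of agents at distance at most $k$ from $b$. It is closed under the pointers of $\mathcal T$. Let $I_k$ be the union of the coverage intervals $[x_i-r_i,x_i+r_i]$ over $i\in S_k$, with $I_k=\emptyset$ for $k<0$. Each member of $S_k$ is reached from $b$ by a path within $S_k$, so the $I_k$ are nested intervals.

Agents located in $I_k$ belong to $S_{k+1}$, and $z_k$ has distance exactly $k$. Thus $z_k$ lies outside $I_{k-2}$, and Lemma 8 applies.

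Put $m=\lceil\ln K\rceil\ge3$. Call $k$ *deep* if the coverage interval of $z_k$ meets $I_{k-m-1}$. For any other $k$, all out-neighbors of $z_k$ lie in $I_k\setminus I_{k-m-1}$. Those out-degrees therefore sum to at most $(m+1)N$. If there are $D$ deep indices, then, since $(N/D)^D\le e^N$,
$$\prod_kd_{z_k}\le(m+1)^N(50K)^De^N. \tag{9}$$
It remains to show that $D\le2N/3+O(N/m+K)$.

*Step 2: a measure of scale.* Let $D_+$ count the deep indices for which $z_k$ lies to the right of $I_{k-2}$. Let $N_+$ count the agents strictly to the right of $b$. Write $\xi_k$ and $\varrho_k$ for the position and range of $z_k$, and put $y_k=\max I_k$ and $q_k=y_k-\xi_k$. These indices satisfy
$$y_{k-2}<\xi_k,\qquad \xi_k-y_{k-m-1}\le\varrho_k\le q_k. \tag{10}$$

Select the first, third, fifth, and so on among them. Selected indices differ by at least $2$, so their positions increase. Divide the indices into blocks of $m$ consecutive integers. The number $B$ of blocks containing a selected index is at most $N/m+1$.

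Let $J$ be the union of the intervals $[\rho/2,4\rho]$ over the bands $[\rho,2\rho]$, and define
$$\psi(t)=\int_{J\cap(0,t]}\frac{ds}{s\ln2}.$$
This function is nondecreasing, takes values in $[0,3K]$, and satisfies $\psi(2t)\le\psi(t)+1$. If $\varrho$ is a range and $0<t\le\varrho$, then $[(t+\varrho)/2,\,t+\varrho]\subset J\cap[t,\infty)$. Hence
$$\psi(t+\varrho)\ge\psi(t)+1. \tag{11}$$

*Step 3: growth within a block.* Let $k_1<\dots<k_p$ be the selected indices in a block. Put $y_*=y_{k_1-2}$ and $t_j=y_{k_j}-y_*$. Since $k_j-m-1\le k_1-2$, relation (10) gives $\varrho_{k_j}\ge\xi_{k_j}-y_*$. Also $\xi_{k_{j+1}}>y_{k_j}$. Therefore
$$\varrho_{k_{j+1}}\ge t_j,\qquad t_{j+1}\ge t_j+\varrho_{k_{j+1}}.$$
Moreover, $q_{k_1}\le t_1$ and $t_p\le2q_{k_p}$. By (11),
$$\psi(q_{k_p})-\psi(q_{k_1})\ge p-2. \tag{12}$$

*Step 4: loss between blocks.* Let $k<k'$ be consecutive selected indices in different blocks. Let $\nu$ be the number of agents strictly between $\xi_k$ and $\xi_{k'}$.

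Follow $\mathcal T$ from $z_{k'}$ to $b$. This path stays in $S_{k'}$, so an agent on it at position $x$ has range at most $y_{k'}-x$. Each step thus at most doubles the distance from $y_{k'}$. The leftmost position visited is at or to the left of $\xi_k$ after at most $\nu+1$ changes, and each change at most doubles its distance from $y_{k'}$. Hence $q_k\le y_{k'}-\xi_k\le2^{\nu+1}q_{k'}$, and
$$\psi(q_{k'})-\psi(q_k)\ge-\nu-1. \tag{13}$$

At most three of these $\nu$ agents are counted by $D_+$. Indeed, by (10), the only possible indices are $k-1$, $k'+1$, and the one unselected index between $k$ and $k'$. The intervals $(\xi_k,\xi_{k'})$ are disjoint, so the numbers $\nu$ sum to at most $N_+-D_++3B$.

Adding (12) and (13) yields
$$3K\ge D_+/2-2B-(N_+-D_++3B)-B.$$
Thus $D_+\le2N_+/3+4B+2K$. The same argument applies on the left, so $D\le2N/3+8(N/m+1)+4K$. Substitution into (8) and (9) proves the lemma. $\square$

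**Lemma 10.** *The lower bound in (5) holds with at most $K$ distinct ranges in $[1,2^K]$.*

*Proof.* Put $m=\lceil\ln K\rceil$, $h=\lfloor K/4\rfloor$, and $\mu=2-1/m\ge5/3$. Let $n$ be the least integer with $\mu^{n-1}\ge2^h$. Then $n=h+O(h/m)$ and $n\le2h$.

A *module* consists of the agents $A_n,\dots,A_0,F_1,\dots,F_{2h}$, listed from left to right.

- Agent $A_0$ is at $1$. For $0\le t<n$, agent $A_t$ has range $\mu^t$, and $A_{t+1}$ lies at distance $\mu^t$ to its left. Agent $A_n$ has range $\mu^{n-1}$.
- For $1\le j\le h$, agents $F_{2j-1}$ and $F_{2j}$ are at $2^j$ and $2^j+1/2$. Both have range $2^j-1/2$.

Translate the next module so that its agent $A_n$ is at $2^{h+1}$. Continue periodically and keep the first $N$ agents. There are at most $h+n\le K$ ranges, all in $[1,2^{h+1}]$. Every agent reaches its immediate neighbors, so the network is strongly connected.

For $t\ge1$, the coverage interval of $A_t$ ends at or before
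$$1-\frac{\mu^t-1}{\mu-1}+\mu^t<2.$$
So $A_t$ reaches no $F$ agent on its right. It also reaches fewer than $m$ agents on its right, since $\mu^{-m}<1/m$ implies $\mu^{t-1}+\dots+\mu^{t-m}>\mu^t$. On the right, $A_0$ and each $F_t$ reach only the next agent. On the left, $F_t$ reaches the $t$ agents $A_0,F_1,\dots,F_{t-1}$.

Apply the cut equation just to the left of each agent. With $F_0=A_0$, it gives
$$w(A_t)\le m^2\max_{t<s\le n}w(A_s)\quad(t<n),\qquad w(F_t)\le w(F_{t-1})/t.$$
It also shows that the first agent of the next module has weight at most $w(F_{2h})$. From the start of one module to the start of the next, the logarithm of the weight therefore falls by at least
$$\ln\frac{(2h)!}{m^{2n}}=2h\ln K-O(h\ln\ln K).$$
The number of such steps is
$$\Bigl\lfloor\frac{N-1}{2h+n+1}\Bigr\rfloor=\frac N{3h}\bigl(1-O(1/m)\bigr)-O(1).$$
Multiplying the two estimates proves the lemma. $\square$

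*Proof of Theorem 6.* (a) Apply $w_j\le d_iw_i$ along a path from $b$ to $a$ with the fewest edges. This bounds $\kappa$ by the product of the out-degrees on the path. By Lemma 8, that product is at most $(50K)^N$.

(b) Number the agents from $0$, with consecutive gaps $(1+\varepsilon)/2,\ (1+\varepsilon)/2,\ 1$ repeated periodically. Give the agents $3p$ range $1+\varepsilon$ and the others range $1$. The graph is a bidirected path together with the edges $(3p,3p+2)$. For each complete triple, the cut equations give
$$w_{3p+1}=2w_{3p},\qquad w_{3p+2}=w_{3p}+w_{3p+1}=3w_{3p}.$$
They also give $w_{3p+3}=w_{3p+2}$, which proves (b).

Part (c) follows from Lemmas 9 and 10. $\square$

We now turn to Theorem 7. Let $L$ be a large integer constant, to be fixed in Lemma 12. Until then, implied constants do not depend on $L$. The constant $c_1$ is chosen after $L$, and $N$ is taken large.

Divide the square into $M^2$ equal square cells, where $M=\lceil L/r\rceil$, and put $n=N/M^2$. Then $rM=L+o(1)$ and $\Delta=(1+o(1))\pi L^2n$. By the Chernoff bound, with probability tending to $1$ every cell contains between $n/2$ and $2n$ agents. We work on this event. Agents in the same cell, or in cells sharing a side, are within distance $r$. Thus all the networks considered are strongly connected.

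Let $\operatorname{col}(C)\in\{1,\dots,M\}$ be the column of cell $C$. Let $C^-$ and $C^+$ be the cells $L$ columns to its left and right, when they exist.

**Lemma 11.** *There is an integer $t$ with $n/L\lesssim t\le n$ such that the following holds with probability tending to $1$. Every cell $C$ with $\operatorname{col}(C)>L$ contains $t$ agents $j$, each of which has exactly one agent $j'$ at distance in $(r,r']$, and this $j'$ lies in $C^-$.*

*Proof.* Condition on the cell of every agent, so that positions are independent and uniform within cells. Fix $C$. For $x\in C$, the annulus around $x$ with radii $r,r'$ has area $1/N$ and misses $C$. Call $x$ *good* if this annulus contains exactly one agent and that agent lies in $C^-$.

Suppose that $x$ lies in the concentric square of half the side of $C$. The part of the annulus within angle $1/(8L)$ of the leftward direction then lies in $C^-$, because $r'-L/M=o(1/M)$.

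Each agent falls in the annulus with probability at most $1/n$. These probabilities sum to at most $2$, and those of the agents of $C^-$ sum to at least $1/(16\pi L)$. Hence $x$ is good with probability at least $e^{-4}/(16\pi L)$. The good fraction $X$ of the area of $C$ thus has $\mathbb EX\ge2c_0/L$ for some $c_0\in(0,1)$.

McDiarmid's inequality [14] states that $\Pr(X\le\mathbb EX-s)\le\exp(-2s^2/(p\eta^2))$ if $X$ depends on $p$ independent variables, each of which can change it by at most $\eta$. Here $X$ depends on $O(L^2n)$ agents outside $C$, and moving one changes $X$ by at most $2/n$. So $X\ge c_0/L$ except with probability $e^{-cn/L^4}$.

Given the agents outside $C$, those inside are independently good with probability $X$. When $X\ge c_0/L$, at least $t=\lfloor c_0n/(4L)\rfloor$ of them are good except with probability $e^{-cn/L}$. A union bound over the cells finishes the proof. $\square$

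Let $S$ consist of exactly $t$ such agents from each of these cells. Write
$$\mathcal D(f,\phi)=\sum_{\{i,j\}:\,\|x_i-x_j\|\le r}(f_i-f_j)(\phi_i-\phi_j).$$
A function on cells is also regarded as a function on agents. We write $C\sim C'$ if the centers of the cells are within distance $2r$.

**Lemma 12.** *For a suitable constant $L$, giving range $r'$ to $S$ and range $r$ to all other agents yields $\ln\kappa\ge c\sqrt N/\Delta^{3/2}-O(\ln N)$.*

*Proof.* For this network, (6) reads
$$\mathcal D(w,\phi)=\sum_{j\in S}w_j(\phi_{j'}-\phi_j). \tag{14}$$
We use an exponentially weighted test function, in the manner of Agmon [15], but build it from cell averages.

Let $W_C$ be the mean of $w$ on $C$. Put $\delta=w-W$ and $Y_C=\sum_{j\in C}|\delta_j|$. For $\beta\in(0,1]$, define
$$\omega_C=e^{\beta\operatorname{col}(C)/L},\qquad z=\omega W,\qquad\phi=\omega^2W,$$
$$Z=\sum_Cz_C^2,\qquad Q=\sum_{C\sim C'}(z_C-z_{C'})^2+L^2\beta^2Z,\qquad Y^2=\sum_C\omega_C^2Y_C^2.$$
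Each $C$ has $O(L^2)$ cells $C'\sim C$, and for these $\omega_C/\omega_{C'}=1+O(\beta)$. Hence
$$\sum_{C\sim C'}\omega_C^2(W_C-W_{C'})^2\lesssim Q,\qquad\sum_{C\sim C'}\omega_C^{-2}(\phi_C-\phi_{C'})^2\lesssim Q. \tag{15}$$

The *core* of $C$ consists of the cells at center distance less than $r-2/M$ from $C$. The *ring* $\partial C$ consists of those at center distance in $[r-2/M,\,r+2/M]$. The core has at least $cL^2$ cells. The ring has $O(L)$ cells and includes $C^\pm$. An agent of $C$ is within distance $r$ of every agent in the core, and of no agent outside the core and the ring.

*Step 1: variation inside cells.* Let $n_C\gtrsim L^2n$ be the number of agents in the core of $C$. For $j\in C$, equation (1) becomes
$$n_Cw_j-\sum_{i\text{ in the core}}w_i=\sum_{i\in S:\,i'=j}w_i-\mathbf 1_{j\in S}\,w_j+\sum_{\substack{i\text{ in the ring}\\ \|x_i-x_j\|\le r}}(w_i-w_j).$$
Subtract the mean over $j\in C$, which turns the left side into $n_C\delta_j$. Summing absolute values gives
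$$L^2nY_C\lesssim t(W_C+W_{C^+})+\sum_{C'\in\partial C}\Bigl[n^2|W_C-W_{C'}|+n(Y_C+Y_{C'})\Bigr],$$
where $W_{C^+}$ is omitted if $C^+$ does not exist.

Multiply by $\omega_C$ and take the Euclidean norm over cells. Cauchy–Schwarz and (15) give $L^2nY\lesssim t\sqrt Z+n^2\sqrt{LQ}+LnY$. For large $L$ the last term is absorbed, so
$$Y\lesssim\frac{t\sqrt Z+n^2\sqrt{LQ}}{L^2n}. \tag{16}$$

*Step 2: replacing $w$ by $W$ in (14).* We have
$$\mathcal D(\delta,\phi)=\sum_j\delta_j\sum_{i:\,\|x_i-x_j\|\le r}(\phi_j-\phi_i).$$
The core's contribution to the inner sum is constant on each cell, and $\delta$ sums to zero there. Only the ring remains. By (15) and (16),
$$\begin{aligned}|\mathcal D(\delta,\phi)|+\sum_{j\in S}|\delta_j||\phi_{j'}-\phi_j|
&\lesssim n\sum_CY_C\sum_{C'\in\partial C}|\phi_C-\phi_{C'}|\lesssim nY\sqrt{LQ}\\
&\lesssim\frac{t\sqrt{ZQ}}{L^{3/2}}+\frac{n^2Q}L\lesssim\frac1{\sqrt L}\Bigl(n^2Q+\frac{t^2Z}{L^2n^2}\Bigr).\end{aligned} \tag{17}$$

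*Step 3: the two main terms.* For any two agents,
$$(W_i-W_j)(\phi_i-\phi_j)=(z_i-z_j)^2-z_iz_j\Bigl(\frac{\omega_i}{\omega_j}+\frac{\omega_j}{\omega_i}-2\Bigr).$$
Thus $\mathcal D(W,\phi)\ge\mathcal D(z,z)-O(n^2L^2\beta^2Z)$.

Label cells by integer vectors, and join $C\sim C'$ through the cells $\lfloor C+s(C'-C)/8\rfloor$, $0\le s\le8$. Consecutive cells lie in each other's cores. A consecutive pair determines $(C,C')$ up to an absolute number of choices. It follows that $\mathcal D(z,z)\gtrsim n^2\sum_{C\sim C'}(z_C-z_{C'})^2$. So there are constants $c_2>0$ and $c_3\ge1$ with
$$\mathcal D(W,\phi)\ge c_2n^2Q-c_3n^2L^2\beta^2Z. \tag{18}$$

Let $Z_0=\sum_{\operatorname{col}(C)\le L}z_C^2$. By Cauchy–Schwarz and $1-e^{-\beta}\ge\beta/2$,
$$\sum_{j\in S}W_j(\phi_{j'}-\phi_j)=t\sum_{\operatorname{col}(C)>L}z_C\bigl(e^{-\beta}z_{C^-}-z_C\bigr)\le t\bigl(Z_0-\beta Z/2\bigr). \tag{19}$$

*Step 4: choice of parameters.* Combining (14) with (17)–(19) gives
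$$c_2n^2Q+\frac{t\beta}2Z\le tZ_0+c_3n^2L^2\beta^2Z+\frac{c_4}{\sqrt L}\Bigl(n^2Q+\frac{t^2Z}{L^2n^2}\Bigr).$$
Take $\beta=t/(8c_3L^2n^2)$. Fix $L$ large enough for the preceding steps and so that $c_4/\sqrt L\le\min\{c_2,1/(64c_3)\}$. The $Q$ term on the right is then absorbed, and each of the two $Z$ terms there is at most $t\beta Z/8$. Hence $\beta Z\le4Z_0$.

The last column gives $Z\ge e^{2\beta M/L}w_a^2$, while $Z_0\le Ne^2w_b^2$. Therefore
$$\ln\kappa\ge\beta M/L-\tfrac12\ln(4e^2N/\beta).$$
With $L$ fixed, $\beta$ is of order $1/\Delta$. Since $M/L\ge\sqrt{\pi N/\Delta}$, the lemma follows. $\square$

*Proof of Theorem 7.* Part (b) follows from Lemmas 11 and 12. In part (a), constants may depend on the now fixed $L$.

Let $\nu_j$ count the agents at distance in $(r,r']$ from $j$. Given $x_j$, it is binomial with mean at most $1$, so $\mathbb E\nu_j^2\le2$. By Markov's inequality, $\sum_j\nu_j^2\le N\ln N$ with probability tending to $1$.

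On this event, take any assignment of ranges in $[r,r']$, and put $f=\ln w$. Call an edge *long* if its length exceeds $r$. As in Moser's logarithmic estimate [16], use $\phi=1/w$ in (6). The inequalities $2\cosh s-2\ge s^2$ and $1-e^s\le|s|$ give
$$\mathcal D(f,f)\le\sum_{(j,i)\text{ long}}|f_i-f_j|. \tag{20}$$

Let $F_C$ be the mean of $f$ on $C$, and let $C(j)$ be the cell of $j$. Cells sharing a side are completely joined, and cells $C\sim C'$ are a bounded number of grid steps apart. Expanding about the cell means therefore gives
$$\mathcal D(f,f)\gtrsim n\sum_j(f_j-F_{C(j)})^2+n^2\sum_{C\sim C'}(F_C-F_{C'})^2. \tag{21}$$
By Cauchy–Schwarz and (21), the right side of (20) is at most
$$2\sum_j\nu_j\Bigl(|f_j-F_{C(j)}|+\max_{C'\sim C(j)}|F_{C(j)}-F_{C'}|\Bigr)\lesssim\sqrt{N\ln N}\,\sqrt{\mathcal D(f,f)/n}.$$
Hence $\mathcal D(f,f)\lesssim N\ln N/n$.

Effective resistances in the $M\times M$ grid are $O(\ln M)$ [17]. Equivalently, $(\max F-\min F)^2$ is at most $O(\ln M)$ times the sum of the squared differences of $F$ across grid edges. By (21),
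$$\max F-\min F\lesssim\sqrt N\,\ln N/n^{3/2}.$$
Agents in one cell reach each other, so their values of $f$ differ by at most $\ln N$. Since $n$ is of order $\Delta$, part (a) follows. $\square$

## 5. Examples

The network of Theorem 6(b) can be evaluated exactly. Take $N=150$ and $\varepsilon=10^{-3}$. With all ranges equal to $1$, the graph is an undirected path and $\kappa=1$. Increasing every third range by one part in a thousand gives $\kappa=3^{50}$. By Theorem 5(a), some agent then has error at least $1/16$ for more than $10^{21}$ rounds, under every admissible choice.

On these positions, random ranges also cause a superpolynomial delay. For general $N$, let each agent choose $1$ or $1+\varepsilon$ independently with equal probability. The cut equations show that the ratios $w_{3p+2}/w_{3p}$ are independent and equal $3$, $1$, or $1/3$ with probabilities $1/4$, $1/2$, and $1/4$. Thus $\log_3\kappa$ is the maximum minus the minimum of a lazy symmetric walk with $\lfloor N/3\rfloor$ steps, and $\mathbb E\ln T=\Theta(\sqrt N)$. This is the trapping mechanism of Sinai's random walk [18].

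## 6. Conclusion

We have determined how far the network factor of weight-balancing subgradient projection can be improved on disk networks. For $2\le K\le N$ power levels, the worst-case number of rounds is $K^{\Theta(N)}$ under the best admissible weights and step-sizes. On a line the exponent is $2/3$ when $K\to\infty$ and $K=o(N)$. On random placements of logarithmic degree, an unfavorable assignment of two nearly equal ranges requires $\exp(N^{1/2+o(1)})$ rounds.

Three questions remain open. The exponent for large $K$ in the plane is only known to lie between $2/3$ and $1$. The bounds of Theorem 7 differ by a logarithmic factor. We also do not determine the typical cost when both the planar positions and the ranges are random.
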